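# Approximation Thresholds for Vertex Cover on Vertex Expanders under the Small-Set Expansion Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gandhi, Khuller and Srinivasan showed that vertex cover can be approximated within $2-\Omega(\min\{c,1/d\})$ on $n$-vertex graphs with vertex expansion $c$ and at most $dn$ edges. We ask how much of this saving is due to expansion. Let $D=d/c$. A simple algorithm achieves the ratio $2-(2-o(1))\ln\ln D/\ln D$ as $D\to\infty$. Our main result is that, under the Small-Set Expansion Hypothesis and randomized reductions, this is optimal up to the $o(1)$ term for all $d\ge2$ and all $c$ bounded away from $\sqrt2-1$ from below. In particular, under the same hypothesis, vertex expansion $0.41$ alone permits no constant ratio below 2, although any constant spectral gap permits one on regular graphs.

The constant $\sqrt2-1$ is a threshold in the following sense. Below it, the hardness persists when all inputs of a given size contain the same spanning expander, which may be preprocessed at no cost. Above it, such preprocessing always yields a constant ratio below 2. The main tool is a robust form of Harris's inequality for Poisson processes. We also show that partial vertex cover on expanders of constant average degree is as hard to approximate as vertex cover on general graphs.

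**Key Words and Phrases:** Approximation algorithms, vertex cover, partial covering, vertex expansion, hardness of approximation, correlation inequalities.

## 1 Introduction

Vertex cover has an easy 2-approximation. Khot and Regev [13] showed that the Unique Games Conjecture rules out any smaller constant, and recent preprints [17] announce proofs of that conjecture and of NP-hardness below 2. It remains to understand which properties of a graph allow a better ratio. Following Gandhi, Khuller and Srinivasan [8], we say that a family of graphs has *Property (P)* if it admits a polynomial-time approximation with a constant ratio below 2.

It is observed in [8] that bounded average degree is of no use by itself, since one can attach a large star to any graph. They prove that bounded average degree together with vertex expansion does give Property (P). This leaves the other half of the question: is vertex expansion of any use by itself? More precisely, how does the best ratio depend on each of the two parameters?

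There are reasons to expect that expansion suffices. Spectral expansion does, for regular graphs of any degree [3]. Also, the obvious ways of making a hard instance expand destroy its hardness. The hard instances hide an independent set containing almost half of the vertices, and superimposing an arbitrary expander puts edges inside that set. We can avoid this by attaching every new edge to a few designated vertices. But expansion $c$ requires $\Omega(cn)$ such vertices, and the hardness then drops to $2-\Omega(c)$.

We show that, assuming the Small-Set Expansion Hypothesis, this expectation is wrong for all $c<\sqrt2-1$. In that range, the optimal ratio is attained, to second order, by an algorithm that uses expansion only to conclude that every cover has $\Omega(cn)$ vertices.

### 1.1 Problem Definitions and Previous Work

Vertex cover instances are simple and unweighted, and $\mathrm{vc}(G)$ is the size of a minimum cover. For a vertex set $X$, let $\partial X$ be the set of vertices outside $X$ with a neighbor in $X$. For $0<c\le1$, an $n$-vertex graph is a *$c$-expander* if $|\partial X|\ge c|X|$ whenever $|X|\le n/2$. It is a *$(c,d)$-expander* if it also has at most $dn$ edges. We write
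$$D=d/c,\qquad \Lambda(D)=\frac{\ln\ln D}{\ln D}.$$
For each $c<1$, one can efficiently construct $c$-expanders of constant maximum degree on any large number of vertices, by taking powers of standard expanders (see [11]).

- **Vertex Cover on Expanders:** Given a $(c,d)$-expander, find a minimum vertex cover.

  Previous Results: The ratio obtained in [8] is $2-\min\{2c/(1+2c),\,1/(4d)\}$. For graphs of maximum degree $\Delta$, Halperin [9] achieves $2-(2-o(1))\Lambda(\Delta)$. Austrin, Khot and Safra [2] give a matching Unique Games hardness, with no guarantee of expansion.

  Bafna, Hsieh and Kothari [3] find linear-size independent sets in regular graphs with a constant spectral gap, provided there is an independent set of size close to $n/2$. This gives Property (P) for such graphs. They extend their method to graphs with a sum-of-squares certificate that small sets expand by a factor larger than 1. Buhai et al. [6] obtain the ratio 1.6667 on sufficiently strong regular one-sided spectral expanders.

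  On the negative side, Abboud and Wallheimer [1] reduce *exact* vertex cover to expanders, and Cohen-Addad et al. [7] propose an exponential-time hypothesis about vertex cover on small-set vertex expanders. We know of no earlier result that excludes a ratio $2-\Omega(c)$ independent of $d$.

- **k-Partial Vertex Cover on Expanders:** Given a $(c,d)$-expander and an integer $k$, find a smallest set of vertices that covers at least $k$ edges.

  Previous Results: On general graphs there is a 2-approximation, and Property (P) holds for bounded maximum degree [8]. The expander theorem of [8] is for full coverage only.

- **Small-Set Expansion, SSE$(\eta,\delta)$:** Given a regular graph on a vertex set $V$, distinguish two cases. In the YES case, there is a set $L$ of size $\delta|V|$ such that a random step from a random vertex of $L$ leaves $L$ with probability at most $\eta$. In the NO case, this probability is at least $1-\eta$ for every set of that size.

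  Previous Results: The *Small-Set Expansion Hypothesis* (SSEH) of Raghavendra and Steurer [18, 19] states that for every $\eta>0$ there is a $\delta>0$ for which this problem is NP-hard. We call a task *SSE-hard* if, for some $\eta>0$ and every $\delta$, SSE$(\eta,\delta)$ reduces to it in randomized polynomial time. If SSEH holds and NP $\not\subseteq$ BPP, such a task has no polynomial-time algorithm.

### 1.2 Methods and Results

- **Vertex Cover on Expanders:** Halperin's algorithm, applied after removing the vertices of high degree, has ratio $2-(2-o(1))\Lambda(D)$ (Theorem 2.1). Our main result is that $2-(2+o(1))\Lambda(D)$ is SSE-hard as $D\to\infty$, uniformly over $d\ge2$ and $c\le c_0$, for any fixed $c_0<\sqrt2-1$ (Theorem 4.4). So under SSEH and NP $\not\subseteq$ BPP, the degree bound in [8] cannot be dropped for such $c$.

  The idea is to build an expander that avoids the hidden independent set without knowing it. Its vertices are pairs $(A,B)$ of small random multisets, and $(A,B)$ may be joined to $(A',B')$ when $A\subseteq B'$ and $A'\subseteq B$. For *any* ranking of the ground set, the pairs in which $A$ contains an element ranked strictly ahead of all of $B$ form an independent set. Nevertheless the graph expands. Neighborhoods in it are monotone events, so by Harris's inequality [10] any two large sets have many common neighbors.

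  To get the right dependence on $d$, this argument must survive the random deletion of almost all edges. We prove the required robust inequality in Section 3. Its proof follows the tensorization scheme of reverse hypercontractivity [5, 15]. The usual conclusion of that theory, that any two large sets are joined by many edges, is false here. The remaining edges of our instances adapt the reductions of [18, 19] and the test and sparsification of [2].

- **Expansion Above $\sqrt2-1$:** For $c>\sqrt2-1$, every $c$-expander $H$ has a partition into boundedly many parts with the following property. Given the partition, we get a constant ratio below 2 on every graph obtained by adding edges to $H$ (Theorem 5.2). Computing the partition may take exponential time. For $c<\sqrt2-1$, there are expanders for which no preprocessing achieves this, assuming SSEH and NP $\not\subseteq$ P/poly (Corollary 4.5). The idea that expansion forces large independent sets to cluster comes from [3].

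- **k-Partial Vertex Cover on Expanders:** For each $c<1$ there is a $d$ such that this problem on $(c,d)$-expanders is as hard to approximate as vertex cover on all graphs (Theorem 6.1).

## 2 Vertex Cover on Expanders: The Algorithm

We use Halperin's theorem [9]: vertex cover on graphs of maximum degree $\Delta$ can be approximated within $2-(2-o(1))\Lambda(\Delta)$ in randomized polynomial time. Given a $(c,d)$-expander $G$, put every vertex of degree above $\Delta=6D\ln D$ in the cover, and run his algorithm on the rest.

**Theorem 2.1** *On $(c,d)$-expanders, this algorithm has ratio $2-(2-o(1))\Lambda(D)$ as $D=d/c\to\infty$.*

**Proof** Let $n\ge2$. If a minimum cover omits a set $X$ of $\lfloor n/2\rfloor$ vertices, then it contains $\partial X$. Otherwise it has more than $n/2$ vertices. In both cases $\mathrm{vc}(G)\ge cn/3$. The first step therefore takes at most $2dn/\Delta=cn/(3\ln D)\le \mathrm{vc}(G)/\ln D$ vertices. The theorem follows, since $\Lambda(\Delta)\sim\Lambda(D)$ and $1/\ln D=o(\Lambda(D))$. ■

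## 3 An Expander on Pairs of Multisets

**Notation:** Let $\Omega$ be a finite set with positive weights $\lambda(\omega)$. Let $\mathrm{Poi}(t)$ denote the random multiset whose multiplicities are independent Poisson variables with means $t\lambda(\omega)$. Fix $\epsilon\in(0,1)$ and put $\rho=1-\epsilon$. A *configuration* is a pair of multisets from $\Omega$.

Choose $A\subseteq C\subseteq B'$ so that $A$, $C-A$ and $B'-C$ are independent, with laws $\mathrm{Poi}(\rho^2)$, $\mathrm{Poi}(\rho\epsilon)$ and $\mathrm{Poi}(\epsilon)$. Let $A'\subseteq C'\subseteq B$ be an independent copy of this chain. Define
$$x=(A,B),\qquad y=(A',B'),\qquad w=(C,C'),\qquad \bar w=(C',C).$$
Let $\mu$ be the common law of $x$ and $y$, and let $\nu_0$ be the law of $(x,y)$. We regard $\nu_0$ as the edge distribution of a graph. Three facts are immediate.

1. Given $w$, the configurations $x$ and $y$ are independent.
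2. The pair $(\bar w,y)$ has the same law as $(w,x)$.
3. Given $x$, we obtain $C$ by adding $\mathrm{Poi}(\rho\epsilon)$ to $A$. Independently, we obtain $C'$ by keeping each point of $B$ with probability $\rho$.

### 3.1 A Robust Harris Inequality

Fix $q\in(0,1)$ and set $r=q/(1-q)$ and $s=(1+r)/\epsilon$. Note that $s\ge1$ and $\epsilon s-\rho r\ge q$. For $u>0$ and $t\ne0$, let
$$\psi_t(u)=\frac{u^t-1}{t}=\int_0^{\ln u}e^{tz}\,dz,\qquad m(u)=(\epsilon+\rho u^s)^{1/s}.$$

**Lemma 3.1** *For all $u,v>0$,*
$$\rho(uv-1)+\epsilon\big(\psi_s(u)+\psi_s(v)\big)\ \ge\ \psi_q(u)+\psi_q(v),\tag{1}$$
$$m(u)m(v)-1\ \ge\ \rho\big(\psi_q(u)+\psi_q(v)\big).\tag{2}$$

**Proof** The quantity $\psi_t(u)$ is nondecreasing in $t$. Also, the power mean inequality gives $\psi_q(m(u))\ge\rho\psi_q(u)$.

*Case I:* $(u-1)(v-1)\ge0$. Then $uv-1\ge(u-1)+(v-1)\ge\psi_q(u)+\psi_q(v)$. The same holds with $m(u),m(v)$ in place of $u,v$. Both claims follow.

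*Case II:* $u$ and $v$ lie on opposite sides of 1. For $a,b>0$, the AM-GM inequality gives $q\,ab+(1-q)b^{-r}\ge a^q$. This rearranges to
$$ab-1\ \ge\ \psi_q(a)+\psi_{-r}(b).\tag{3}$$

For (1), assume by symmetry that $v>1$. By (3), it suffices to show $\rho\psi_{-r}(v)+\epsilon\psi_s(v)\ge\psi_q(v)$. This follows by integrating
$$\rho e^{-rz}+\epsilon e^{sz}\ge e^{(\epsilon s-\rho r)z}\ge e^{qz}$$
over $0\le z\le\ln v$.

For (2), assume instead that $v<1$. By (3), it suffices to show $\psi_{-r}(m(v))\ge\rho\psi_q(v)$. Both sides vanish at $v=1$. Since $m(v)\ge v^\rho$, on $(0,1)$ the derivative of the left side is
$$\rho v^{s-1}m(v)^{-s-r}\le\rho v^{\epsilon s-\rho r-1}\le\rho v^{q-1}.$$
The last expression is the derivative of the right side. Integrating from $v$ to 1 completes the proof. ■

**Lemma 3.2** *For any two sets $P,Q$ of configurations,*
$$\mathbf E\Big[\big(\Pr[w\in P\mid x]\,\Pr[w\in Q\mid x]\big)^{1/s}\Big]\ \ge\ \big(\Pr[w\in P]\,\Pr[w\in Q]\big)^{1/q}.$$

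**Proof** For any jointly distributed pair $(w,x)$ and positive function $F$, write
$$MF(x)=\mathbf E[F(w)^s\mid x]^{1/s},\qquad \|F\|_q=\mathbf E[F(w)^q]^{1/q}.$$
Fix $a\in(0,1)$. Call the pair *$\kappa$-good* if $\mathbf E[MF\cdot MG]\ge\kappa\|F\|_q\|G\|_q$ for all $F,G$ with values in $[a,1]$.

Suppose that $(w_1,x_1)$ and $(w_2,x_2)$ are independent, and are $\kappa_1$-good and $\kappa_2$-good. We claim that $((w_1,w_2),(x_1,x_2))$ is $\kappa_1\kappa_2$-good. Its operator is $M=M_2M_1$. Put $\tilde F(w_1)=\|F(w_1,\cdot)\|_q$, and define $\tilde G$ likewise. For fixed $x_1$,
$$\mathbf E_{x_2}[MF\cdot MG]\ge\kappa_2\|M_1F(x_1,\cdot)\|_q\,\|M_1G(x_1,\cdot)\|_q\ge\kappa_2\,M_1\tilde F(x_1)\,M_1\tilde G(x_1).$$
The second step is Minkowski's inequality, which applies since $q\le s$. Averaging over $x_1$ proves the claim.

Next consider our pair $(w,x)$ with $\lambda$ replaced by $\lambda/N$. Below, implicit constants may depend on everything except $N$, $F$ and $G$. Rescale $F$ and $G$ to equal 1 at $(\emptyset,\emptyset)$. For $\omega\in\Omega$, let $u=F(\{\omega\},\emptyset)$ and $u'=F(\emptyset,\{\omega\})$, and define $v,v'$ from $G$ in the same way. Put $t_\omega=\lambda(\omega)/N$. By fact 3:

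- At $x=(\emptyset,\emptyset)$, we have $MF=1+\sum_\omega t_\omega\rho\epsilon\,\psi_s(u)+O(N^{-2})$.
- At $x=(\{\omega\},\emptyset)$, which has probability $\rho^2t_\omega+O(N^{-2})$, we have $MF=u+O(1/N)$.
- At $x=(\emptyset,\{\omega\})$, which has probability $t_\omega+O(N^{-2})$, we have $MF=m(u')+O(1/N)$.

All other values of $x$ have total probability $O(N^{-2})$. Hence, up to errors of $O(N^{-2})$,
$$\mathbf E[MF\cdot MG]=1+\sum_\omega t_\omega\Big[\rho^2(uv-1)+\rho\epsilon\big(\psi_s(u)+\psi_s(v)\big)+m(u')m(v')-1\Big],$$
$$\|F\|_q\|G\|_q=1+\sum_\omega t_\omega\,\rho\Big[\psi_q(u)+\psi_q(v)+\psi_q(u')+\psi_q(v')\Big].$$
By Lemma 3.1, this pair is $(1-O(N^{-2}))$-good.

The original pair is the sum of $N$ independent such pairs $(w_i,x_i)$. By fact 3, the law of $\sum_i w_i$ given $(x_1,\dots,x_N)$ depends only on $\sum_i x_i$. So the original pair is $(1-O(1/N))$-good for all large $N$, and is therefore 1-good. Take $F=\max\{a,\mathbf 1_P\}$ and $G=\max\{a,\mathbf 1_Q\}$, and let $a\to0$. ■

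### 3.2 Vertex Expansion

We state the result for fractional sets, as these arise in Section 4.

**Theorem 3.3** *For each $c\in(0,\sqrt2-1)$ there is a $K$, depending only on $c$, such that the following holds. Let $X,Y,Z$ be nonnegative functions on configurations with $X+Y+Z=1$. If $\alpha=\mathbf E_\mu X\le1/2$ and $\mathbf E_\mu Z\le c\alpha$, then*
$$\mathbf E_{\nu_0}[X(x)Y(y)]\ \ge\ \alpha\,e^{-K/\epsilon}.$$

**Proof** Let $\gamma=(1-c^2)/2-c$. This is positive exactly because $c<\sqrt2-1$. Choose $q=q(c)<1$ so that $z^{1/q}\ge z-\gamma/8$ on $[0,1]$. Let $\theta=\mathbf E[X(x)Y(y)]$. We show that $\theta\ge\alpha(\gamma/24)^{2s}$, which suffices since $s=1/((1-q)\epsilon)$.

*Case I:* $\alpha\ge1/4$. Let $f(w)=\mathbf E[X(x)\mid w]$ and $g(w)=\mathbf E[Y(y)\mid w]$. By fact 1, $\mathbf E[fg]=\theta$, so $\mathbf E\min\{f,g\}\le\sqrt\theta$. Define
$$P=\{w:f(w)\le g(w)\},\qquad Q=\{w:\bar w\notin P\},\qquad t=\Pr[w\notin P]=\Pr[w\in Q].$$
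Using fact 2 for the second inequality, we get
$$\mathbf E[X(x)\mathbf 1_P(w)]\le\sqrt\theta,\qquad \mathbf E[Y(x)\mathbf 1_Q(w)]\le\sqrt\theta.\tag{4}$$

Let $\Pi(x)\in[0,1]$ be the quantity inside the expectation in Lemma 3.2. By Jensen's inequality and (4),
$$\mathbf E[X\Pi]\le\mathbf E\big[(X\Pr[w\in P\mid x])^{1/s}\big]\le\theta^{1/(2s)}.$$
The same bound holds for $\mathbf E[Y\Pi]$. Since $\mathbf E[Z\Pi]\le c\alpha$, Lemma 3.2 gives
$$t(1-t)-\gamma/8\ \le\ c\alpha+2\theta^{1/(2s)}.\tag{5}$$

Also by (4), $\alpha\le t+\sqrt\theta$ and $1-(1+c)\alpha\le\mathbf E Y\le1-t+\sqrt\theta$. So $t$ is within $\sqrt\theta$ of the interval $[\alpha,(1+c)\alpha]$. The function $z(1-z)$ is concave and 1-Lipschitz on $[0,1]$. As $\alpha\le1/2$, it is at least $\alpha(1-c^2)/2$ at both ends of this interval. Thus
$$t(1-t)\ge\alpha(c+\gamma)-\sqrt\theta.$$
Together with (5) and $\alpha\ge1/4$, this gives $3\theta^{1/(2s)}\ge\gamma/8$. Hence $\theta\ge(\gamma/24)^{2s}$.

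*Case II:* $0<\alpha<1/4$. Let $j$ be the least integer with $1-(1-\alpha)^j\ge1/4$. Then $1-(1-\alpha)^j\le1/2$ and $j\alpha\le1$. Replace $\Omega$ by $j$ disjoint copies of itself, so that a configuration is a tuple $(x_1,\dots,x_j)$. Define
$$X^*=1-\prod_i(1-X(x_i)),\qquad Y^*=\prod_iY(x_i),\qquad Z^*=1-X^*-Y^*\ge0.$$
Then $\mathbf EX^*\in[1/4,1/2]$, and
$$\mathbf EZ^*=(1-\alpha)^j-(1-\alpha-\mathbf EZ)^j\le c\,j\alpha(1-\alpha)^{j-1}\le c\,\mathbf EX^*.$$
Moreover $X^*(x)Y^*(y)\le\sum_iX(x_i)Y(y_i)$. Case I now gives $j\theta\ge(\gamma/24)^{2s}$, and we are done since $j\alpha\le1$. ■

## 4 Vertex Cover on Expanders: Hardness

We first define a second edge distribution $\nu_1$, which encodes an instance of SSE$(\eta,\delta)$. We then sample a sparse graph from $\nu_0$ and $\nu_1$, and finally arrange for sets of all sizes to expand. We assume throughout that $|V|$ is large. Let
$$p=\frac{\rho^2}{1+\rho^2},\qquad h=\frac{2}{1-\rho^2}.$$

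### 4.1 The Second Edge Distribution

Let $(z_i,z_i')$ be independent pairs of bits, equal to $(1,0)$, $(0,1)$ and $(0,0)$ with probabilities $p$, $p$ and $1-2p$. The correlation of $z_i$ and $z_i'$ is $-\rho^2$. Let $g$ be a $[0,1]$-valued function of $z$, with $p$-biased Fourier coefficients $\hat g(S)$. For $\kappa\in(0,1)$, define the noisy influences
$$\mathrm{Inf}_i(g)=\sum_{S\ni i}(1-\kappa)^{2|S|}\hat g(S)^2.$$
These are convex in $g$, lie in $[0,1]$, and sum to at most $1/\kappa$. The following is known.

**Lemma 4.1** *For all $\epsilon,\gamma\in(0,1)$ there are $\kappa,\tau>0$, independent of the number of bits, such that $\max_i\mathrm{Inf}_i(g)\le\tau$ implies $\mathbf E[g(z)g(z')]\ge(\mathbf Eg)^h-\gamma/2$.*

**Proof** We have $\mathbf E[g(z)g(z')]=\sum_S(-\rho^2)^{|S|}\hat g(S)^2$. For small $\kappa$, applying the noise operator with parameter $1-\kappa$ to $g$ changes this by at most $\gamma/4$. The resulting function has the same mean, and its ordinary influences are at most $\tau$.

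By Mossel [14, Theorem 1.14], for small $\tau$ the expectation for this function is at least $\Gamma-\gamma/4$. Here $\Gamma$ is the probability that two $\rho^2$-correlated standard Gaussians lie, respectively, in the lower and upper half-lines of measure $\mathbf Eg$. Borell's reverse hypercontractive inequality [5, 15] gives $\Gamma\ge(\mathbf Eg)^{2/(1-\rho^2)}$. ■

Fix $\gamma\in(0,1)$, and let $\ell=\lceil\gamma^{-2}\rceil$, $\zeta=1/(8\ell)$ and $R=\gamma/\delta$. Take
$$\Omega=V\times\{1,\dots,\ell\},\qquad \lambda\equiv\frac{R}{(1+\rho^2)|V|}.$$
We call the two coordinates of a point its *position* and its *layer*. Thus $\mu$ and $\nu_0$ depend on the instance only through $|V|$.

Let $T$ be the random walk matrix of the instance. To *move* a point, we keep its layer. With probability $\zeta$ we *resample* its position uniformly, and otherwise we take one step of $T$. The distribution $\nu_1$ is as follows.

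1. In each layer, choose a Poisson$(R)$ number of points with independent uniform positions. Call the list of all these points $W$.
2. Obtain two lists $W'$ and $W''$ from $W$ by moving every point, with all moves independent.
3. Choose $(z_i,z_i')$ for each point $i$. Form $x=(A,B)$ by putting the $i$th point of $W'$ in $A$ if $z_i=1$, and in $B$ otherwise. Form $y=(A',B')$ from $W''$ and $z'$ in the same way.

Since the instance is regular, both $x$ and $y$ have law $\mu$.

**Lemma 4.2** *For all $\epsilon,\gamma\in(0,1)$ there is an $\eta>0$ such that the following hold for every $\delta$.*

*(i) In the YES case, there is a set $I$ of configurations with $\mu(I)\ge p-\gamma$, $\nu_0(I\times I)=0$ and $\nu_1(I\times I)\le\gamma$.*

*(ii) In the NO case, every $[0,1]$-valued function $f$ satisfies $\mathbf E_{\nu_1}[f(x)f(y)]\ge(\mathbf E_\mu f)^h-\gamma$.*

**Proof** (i) Take $\eta\le\zeta$. For a multiset $A$, let $\mathrm{first}(A)$ be the least layer in which $A$ has a point with position in $L$, or $\infty$ if there is none. Let
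$$I=\{(A,B):\mathrm{first}(A)<\mathrm{first}(B)\}.$$
Under $\mu$, the numbers of points with position in $L$ in the various layers are independent Poisson$(\gamma)$ variables. One of them is nonzero with probability $1-e^{-\ell\gamma}\ge1-\gamma$. Given this, the first nonzero one equals 1 with probability at least $e^{-\gamma}\ge1-\gamma$. That single point lies in $A$ with probability $p$. So $\mu(I)\ge p(1-2\gamma)\ge p-\gamma$.

Two configurations $(A,B)$ and $(A',B')$ cannot both lie in $I$ if
$$\mathrm{first}(B')\le\mathrm{first}(A)\quad\text{and}\quad\mathrm{first}(B)\le\mathrm{first}(A').\tag{6}$$
Under $\nu_0$, condition (6) always holds. Under $\nu_1$, it holds unless some move enters or leaves $L$. The expected number of such moves is at most $2\ell R\cdot2\delta(\eta+\zeta)\le\gamma$.

(ii) We first show that every $\phi:V\to[0,1]$ with mean $a$ satisfies
$$\|T\phi\|^2\le\eta(\delta+9a^2/\delta),\tag{7}$$
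where norms and inner products use the uniform measure. Let $S,S'$ have size at most $\delta|V|/2$. Their union lies in a set of size $\delta|V|$, so $\langle\mathbf 1_S,T\mathbf 1_{S'}\rangle\le\eta\delta$. Any $[0,1]$-valued function with mean at most $\delta/3$ is a convex combination of such indicators. Applying this to $T\phi$ and $\phi$, each divided by $\max\{1,3a/\delta\}$, gives (7).

Let $f_{W'}(z)$ be the value of $f$ at the configuration formed from $W'$ and $z$, and let $g_W=\mathbf E[f_{W'}\mid W]$. Then $\mathbf E_{\nu_1}[f(x)f(y)]=\mathbf E[g_W(z)g_W(z')]$. By Lemma 4.1 and the inequalities of Jensen and Markov, this is at least
$$(\mathbf E_\mu f)^h-\gamma/2-\tau^{-2}\,\mathbf E\sum_i\mathrm{Inf}_i(g_W)^2.\tag{8}$$

We bound the last term by the symmetry argument of [18, 19]. Condition on the number $n_j$ of points in each layer $j$. Fix a point $i$ in layer $j$, and fix the positions in $W$ of all other points. Let $\phi(v)$ be the expectation of $\mathrm{Inf}_i(f_{W'})$, given that point $i$ has position $v$ in $W'$. Let $a$ be the mean of $\phi$.

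If $i$ has position $v$ in $W$, then convexity gives $\mathrm{Inf}_i(g_W)\le(1-\zeta)T\phi(v)+\zeta a$. Since $a\le\|T\phi\|$, the average of $\mathrm{Inf}_i(g_W)^2$ over $v$ is at most $\|T\phi\|^2$.

Now $a$ is the expected influence of $i$ on $f_{W'}$, given that $i$ is resampled. The function $f$ does not depend on the order of the points. So, given the set of resampled points in layer $j$, all of them have the same expected influence. The influences sum to at most $1/\kappa$, and hence
$$a\le\frac1\kappa\,\mathbf E\frac1{1+\mathrm{Bin}(n_j-1,\zeta)}\le\frac1{\kappa\zeta n_j}.$$
Apply (7) and sum over the points. Using $\mathbf E[\mathbf 1_{n_j\ge1}/n_j]\le2/R$ and $\delta R=\gamma$, we obtain
$$\mathbf E\sum_i\mathrm{Inf}_i(g_W)^2\le\eta\ell\Big(\gamma+\frac{18}{\kappa^2\zeta^2\gamma}\Big).$$
The coefficient of $\eta$ depends only on $\epsilon$ and $\gamma$. So for small $\eta$, the last term of (8) is at most $\gamma/2$. ■

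### 4.2 Sampling a Sparse Graph

Fix $c_0\in(0,\sqrt2-1)$, and let $K=K(c_0)$ be as in Theorem 3.3. Let $\beta<1/2$ be the reciprocal of an integer, and set
$$\theta=\tfrac14\min\{\beta^h,\ \beta e^{-K/\epsilon}\},\qquad\gamma=\beta\theta/8.$$
We use the construction of Section 4.1 with this $\gamma$, and with $\eta$ given by Lemma 4.2.

Call a configuration *small* if it has at most $\ell R/\gamma$ points. By Markov's inequality, the other configurations have total measure at most $\gamma$. Divide $[0,1)$ into intervals: one of length $\mu(x)$ for each small $x$, and one shared by all the others. The number $J$ of intervals is polynomial in $|V|$.

Let $N$ be the least multiple of $1/\beta$ with $N\ge J/\gamma$, and cut $[0,1)$ into $N$ equal cells. These cells are our vertices. For a configuration $x$, let $\pi(x)$ be the cell containing a fresh uniform point of the interval of $x$. If $x$ has law $\mu$, then $\pi(x)$ is uniform.

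Draw $\lceil2N/\theta\rceil$ independent pairs $(x,y)$ from each of $\nu_0$ and $\nu_1$. For each pair, join $\pi(x)$ to $\pi(y)$, discarding loops and repeated edges. Let $G_1$ be the resulting graph, which has at most $6N/\theta$ edges. Let $G_0$ be its spanning subgraph of edges drawn from $\nu_0$. The sampling takes polynomial time, up to negligible statistical error.

**Lemma 4.3** *The following hold with probability tending to 1 as $|V|\to\infty$.*

*(i) In $G_0$, every $X$ with $\beta N/4\le|X|\le N/2$ has $|\partial X|\ge c_0|X|$.*

*(ii) In the YES case, $\mathrm{vc}(G_1)\le(1-p+\beta)N$.*

*(iii) In the NO case, $\mathrm{vc}(G_1)\ge(1-\beta)N$.*

*Parts (ii) and (iii) remain true when $G_0$ is fixed to any possible outcome.*

**Proof** A vertex set $S$ defines the function $x\mapsto\Pr[\pi(x)\in S]$, whose mean is $|S|/N$.

(i) Consider a partition of the vertices into $X,Y,Z$, with $|X|$ in the stated range and $|Z|\le c_0|X|$. Apply Theorem 3.3 to the three corresponding functions. Each sample from $\nu_0$ joins $X$ to $Y$ with probability at least $\theta$. So the probability that some such partition has no edge between $X$ and $Y$ is at most $3^Ne^{-2N}$. A set $X$ violating (i) would give such a partition, with $Z=\partial X$.

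(ii) Let $S$ consist of the cells that lie inside the interval of some small configuration in $I$. Then $|S|/N\ge\mu(I)-\gamma-J/N\ge p-3\gamma$, and $\pi(x)\in S$ implies $x\in I$. So $S$ contains no edge of $G_0$. By a Chernoff bound, with high probability it contains at most $6\gamma N/\theta=3\beta N/4$ edges of $G_1$. The complement of $S$, together with one end of each such edge, is a cover of the claimed size.

(iii) A sample is a loop with probability at most $J/N\le\gamma$. Indeed, an interval of length $t$ is used for $x$ with probability $t$, and then $\pi(x)$ hits any given cell with probability at most $1/(Nt)$. By Lemma 4.2, each sample from $\nu_1$ therefore gives an edge inside a fixed set of $\beta N$ vertices with probability at least $\beta^h-2\gamma\ge\theta$. So the probability that some such set is independent is at most $2^Ne^{-2N}$. ■

### 4.3 Completing the Reduction

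**Theorem 4.4** *For all $c_0\in(0,\sqrt2-1)$ and $\sigma>0$ there is a $D_0$ such that the following holds. If $0<c\le c_0$, $d\ge2$ and $D=d/c\ge D_0$, then it is SSE-hard to approximate vertex cover on $(c,d)$-expanders within $2-(2+\sigma)\Lambda(D)$.*

**Proof** Asymptotic notation refers to $D\to\infty$, with $c_0$ and $\sigma$ fixed. Take
$$\beta=1/\lceil\ln D\rceil,\qquad\epsilon=(1+\sigma/3)\Lambda(D).$$
Since $h\sim1/\epsilon$, we have $\ln(1/\theta)\sim\ln(1/\beta)/\epsilon\sim(\ln D)/(1+\sigma/3)$. In particular,
$$1/\theta=o(\beta D).\tag{9}$$

Fix any $\beta N$ vertices of $G_1$ and call them *hubs*. We form $G$ from $G_1$ by adding edges, and possibly vertices, so that every new edge touches a hub. By Lemma 4.3, the ratio between the bounds on $\mathrm{vc}(G)$ in the NO and YES cases is then at least
$$\frac{1-\beta}{1-p+2\beta}=1+\rho^2-O(\beta)\ge2-2\epsilon-O(\beta)>2-(2+\sigma)\Lambda(D).$$
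It remains to make $G$ a $(c,d)$-expander.

*Case I:* $c>\beta/3$. Join each vertex to $t=\lceil\log_2(1/\beta)\rceil+20$ independent random hubs, discarding loops. Suppose that $|X|=j\le\beta N/4$ and $|\partial X|<j$. Then all $tj$ choices made by $X$ fall in some set of $2j$ hubs. For a given $j$, the probability that this happens for some $X$ is at most
$$\binom Nj\binom{\beta N}{2j}\Big(\frac{2j}{\beta N}\Big)^{tj}\le\Big[\frac{2e^3}{\beta}\Big(\frac{2j}{\beta N}\Big)^{t-3}\Big]^j\le1000^{-j}.$$
Larger sets are handled by Lemma 4.3(i). So $G$ is a $c$-expander with probability at least $0.99$. It has at most $(6/\theta+t)N$ edges. By (9) and $d>\beta D/3$, this is at most $dN$.

*Case II:* $c\le\beta/3$. Let $a=\lfloor1/(3c)\rfloor$, so that $a\ge1/\beta$ and $a\ge1/(6c)$. Add new vertices until there are $n=a\beta N$ in all. Split the vertices into groups of size $a$ with one hub each, and join each hub to the rest of its group. Place a constant-degree $\frac12$-expander on the hubs.

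Let $|X|\le n/2$. Suppose that $X$ contains $f$ groups completely and $g$ groups partially, so that $f\le\beta N/2$. Then $\partial X$ meets each of the $g$ partial groups. It also meets every group not contained in $X$ whose hub is adjacent to the hub of a complete group, and there are at least $f/2$ of these. Hence
$$|\partial X|\ge\max\{g,f/2\}\ge(f+g)/3\ge|X|/(3a)\ge c|X|.$$
Since $N\le6cn/\beta$, the number of edges is at most $\big(36c/(\beta\theta)+1+O(\beta)\big)n$. By (9) the first term in the parentheses is $o(d)$. As $d\ge2$, the total is at most $dn$. ■

By a *supergraph* of $H$ we mean a graph obtained from $H$ by adding edges.

**Corollary 4.5** *Let $0<c<\sqrt2-1$ and $\sigma>0$. It is SSE-hard to approximate vertex cover on $c$-expanders within $2-\sigma$. Moreover, if SSEH holds and NP $\not\subseteq$ P/poly, there is a sequence of $c$-expanders $H_i$ such that no polynomial-size circuits, one for each $H_i$, achieve the ratio $2-\sigma$ on the supergraphs of $H_i$.*

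**Proof** For the first claim, apply Theorem 4.4 with $d$ large. For the second, note that the proof of expansion used only $G_0$ and the edges added in Section 4.3. These depend on the instance only through $|V|$. For each value of $|V|$, fix an outcome in which they form a $c$-expander. By the last sentence of Lemma 4.3, the reduction remains correct. The circuits would then solve an NP-hard case of SSE$(\eta,\delta)$ in BPP/poly $=$ P/poly. ■

## 5 Expansion Above $\sqrt2-1$

**Problem:** A $c$-expander $H$ is fixed and may be preprocessed. Given a supergraph $G$ of $H$, find a minimum vertex cover of $G$. There is no restriction on degrees.

The *atoms* of vertex sets $I_1,\dots,I_j$ are the $2^j$ cells of their Venn diagram. The next lemma uses the tribes function [4] and its dual, which are known to be almost uncorrelated (see [12]).

**Lemma 5.1** *For each $c>\sqrt2-1$ there are $j$ and $\gamma\in(0,1)$ such that no $n$-vertex $c$-expander has $j$ independent sets whose atoms all have size within $\gamma n$ of $2^{-j}n$.*

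**Proof** Choose $t<1/\sqrt2$ with $(1-t)/t<c$. For a large $b$, let $a=\lceil-2^b\ln(1-t)\rceil$ and $j=ab$. Arrange $j$ independent sets in $a$ rows of length $b$. Let $U$ consist of the vertices that lie in every set of some row. Let $U'$ consist of those that lie in some set of every row. A vertex of $U$ and a vertex of $U'$ always share an independent set, so they are not adjacent. Hence $X=U\setminus U'$ has $\partial X\subseteq Z$, where $Z$ is the complement of $U\cup U'$.

Suppose first that all atoms have equal size. Then $U'$ and the complement of $U$ both have density $(1-2^{-b})^a$, which tends to $1-t$ as $b\to\infty$. Their intersection has density $(1-2^{1-b})^a\to(1-t)^2$. So the densities of $Z$ and $X$ tend to $t(1-t)$ and $t^2$. For large $b$, we therefore have $|X|<n/2$ and $|Z|<c|X|$. Fix such a $b$. These strict inequalities persist if each atom changes by at most $\gamma n$ for a small enough $\gamma$, and they contradict expansion. ■

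Call a sequence $I_1,I_2,\dots$ of independent sets of $H$ *balanced* if, for each $i$ and each atom $P$ of $I_1,\dots,I_{i-1}$,
$$\big|\,|I_i\cap P|-|P|/2\,\big|\le\gamma n/2.$$
By induction, the atoms of a balanced sequence of length $i$ have size within $\gamma n$ of $2^{-i}n$. By Lemma 5.1, every balanced sequence has length less than $j$.

In the preprocessing step we find, by exhaustive search, a balanced sequence that cannot be extended. We store its partition $\mathcal P$ into atoms. Given $G$, the algorithm returns the smallest of the following covers.

(a) The support of a half-integral optimal solution to the vertex cover LP [16].

(b) For each $P\in\mathcal P$, the complement of the set of vertices of $P$ that are left unmatched by a maximal matching of $G[P]$.

**Theorem 5.2** *For each $c\in(\sqrt2-1,1]$ there is a $\sigma>0$ such that, for every $c$-expander $H$, this algorithm has ratio $2-\sigma$ on all supergraphs of $H$. Given $\mathcal P$, it runs in polynomial time.*

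**Proof** Let $\kappa=\gamma/2^{j+1}$ and $n\ge2$.

*Case I:* $\mathrm{vc}(G)\ge(1/2+\gamma/4)n$. Then every cover has ratio at most $2-\gamma/2$.

*Case II:* $\mathrm{vc}(G)\le(1/2-\kappa/4)n$. We argue as in [8]. Let $O$ and $F$ be the sets of vertices with LP value 0 and 1. The LP optimum is $(n-|O|+|F|)/2\le\mathrm{vc}(G)$, so $|O|\ge\kappa n/2$. All neighbors of $O$ lie in $F$, so $|F|\ge c\min\{|O|,\lfloor n/2\rfloor\}\ge c\kappa n/2$. Cover (a) has size at most $2\,\mathrm{vc}(G)-|F|\le(2-c\kappa/2)\,\mathrm{vc}(G)$.

*Case III:* Neither of the above holds. Let $I$ be a maximum independent set of $G$, and put $e_P=|I\cap P|-|P|/2$ for $P\in\mathcal P$. These numbers sum to more than $-\gamma n/4$. Since $I$ is independent in $H$ and cannot extend our sequence, one of them exceeds $\gamma n/2$ in absolute value. So the positive ones sum to at least $\gamma n/4$, and some $P$ has $2e_P\ge\kappa n$.

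A matching in $G[P]$ has at most $|P\setminus I|$ edges, so it leaves at least $2e_P$ vertices of $P$ unmatched. The corresponding cover (b) has ratio at most $(1-\kappa)/(1/2-\kappa/4)\le2-\kappa$.

In all cases we may take $\sigma=c\kappa/2$. ■

## 6 k-Partial Vertex Cover on Expanders

With partial coverage, the optimum need not be linear in $n$, and the guarantee of Section 2 is lost.

**Theorem 6.1** *For each $c<1$ there is a $d$ such that the following holds for all $\sigma\in(0,1)$. A polynomial-time $\alpha$-approximation for $k$-partial vertex cover on $(c,d)$-expanders yields a polynomial-time $\alpha/(1-\sigma)$-approximation for vertex cover on all graphs.*

**Proof** Let $\Delta$ be a constant degree bound for which $c$-expanders can be constructed. Let $G$ have $N$ vertices and $m\ge1$ edges, where $N$ is large, and put $t=\lceil\Delta N/\sigma^2\rceil+1$. Form $G'$ by replacing each vertex with $t$ copies and each edge with a complete bipartite graph. Then $G'$ has $k=t^2m\ge Nt$ edges. Add isolated vertices until there are $k$ vertices, and superimpose a $c$-expander of maximum degree $\Delta$. The result is a $(c,1+\Delta)$-expander in which $t\cdot\mathrm{vc}(G)$ vertices suffice to cover $k$ edges.

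Let $S$ be the approximate solution. We may assume that $|S|\le Nt$, since otherwise we can take all the copies instead. Then $S$ covers at most $\Delta Nt$ edges outside $G'$, so it misses at most $\Delta Nt<\sigma^2t^2$ edges of $G'$. The vertices of $G$ with at least $(1-\sigma)t$ copies in $S$ therefore form a cover. Its size is at most $|S|/((1-\sigma)t)\le\alpha\,\mathrm{vc}(G)/(1-\sigma)$. ■

By [13], Property (P) thus fails for this problem, assuming the Unique Games Conjecture and P $\ne$ NP.

## 7 Concluding Remarks

Assuming SSEH and NP $\not\subseteq$ BPP, the best ratio for vertex cover on $(c,d)$-expanders is $2-(2+o(1))\Lambda(d/c)$ as $d/c\to\infty$, for $d\ge2$ and $c\le c_0<\sqrt2-1$. Two questions remain. The first is whether the hardness can be based on NP-hardness alone. The second concerns $c\ge\sqrt2-1$ when the expander is part of the input. Theorem 5.2 gives no polynomial-time algorithm in that setting. It does show that, for $c>\sqrt2-1$, a hardness proof cannot obtain its expansion from edges that depend only on the input size, unless the problem it reduces from is in P/poly.

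## References

[1] A. Abboud and N. Wallheimer. Worst-case to expander-case reductions. arXiv:2211.12833, 2022.

[2] P. Austrin, S. Khot, and M. Safra. Inapproximability of vertex cover and independent set in bounded degree graphs. *Theory of Computing*, 7:27–43, 2011.

[3] M. Bafna, J.-T. Hsieh, and P. K. Kothari. Rounding large independent sets on expanders. arXiv:2405.10238, 2024.

[4] M. Ben-Or and N. Linial. Collective coin flipping, robust voting schemes and minima of Banzhaf values. In *Proc. IEEE Symposium on Foundations of Computer Science*, 408–416, 1985.

[5] C. Borell. Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift*, 180:225–234, 1982.

[6] R.-D. Buhai, Y. Hua, D. Steurer, and A. Vári-Kakas. Finding colorings in one-sided expanders. arXiv:2508.02825, 2025.

[7] V. Cohen-Addad, Karthik C. S., D. Saulpic, and C. Schwiegelshohn. Near-optimal bounds for parameterized Euclidean k-means. arXiv:2603.28268, 2026.

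[8] R. Gandhi, S. Khuller, and A. Srinivasan. Approximation algorithms for partial covering problems. *Journal of Algorithms*, 53:55–84, 2004.

[9] E. Halperin. Improved approximation algorithms for the vertex cover problem in graphs and hypergraphs. *SIAM Journal on Computing*, 31:1608–1623, 2002.

[10] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philosophical Society*, 56:13–20, 1960.

[11] S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bulletin of the AMS*, 43:439–561, 2006.

[12] G. Kalai, N. Keller, and E. Mossel. On the correlation of increasing families. *Journal of Combinatorial Theory, Series A*, 144:250–276, 2016.

[13] S. Khot and O. Regev. Vertex cover might be hard to approximate to within $2-\epsilon$. *Journal of Computer and System Sciences*, 74:335–349, 2008.

[14] E. Mossel. Gaussian bounds for noise correlation of functions. *Geometric and Functional Analysis*, 19:1713–1756, 2010. arXiv:math/0703683.

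[15] E. Mossel, R. O'Donnell, O. Regev, J. Steif, and B. Sudakov. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami-Beckner inequality. *Israel Journal of Mathematics*, 154:299–336, 2006.

[16] G. L. Nemhauser and L. E. Trotter, Jr. Vertex packings: Structural properties and algorithms. *Mathematical Programming*, 8:232–248, 1975.

[17] OpenAI. *The Unique Games Theorem* and *The Factor-Two Hardness Threshold for Vertex Cover*. Preprints, github.com/openai/math, September 2026.

[18] P. Raghavendra and D. Steurer. Graph expansion and the Unique Games Conjecture. In *Proc. ACM Symposium on Theory of Computing*, 755–764, 2010.

[19] P. Raghavendra, D. Steurer, and M. Tulsiani. Reductions between expansion problems. In *Proc. IEEE Conference on Computational Complexity*, 64–73, 2012. arXiv:1011.2586.
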